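# Limits of subsample-based equivalence tests for pre-trends under asymptotic normality alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** The self-normalized equivalence test for pre-trends of Dette and Schumann (2024) requires a functional central limit theorem along nested subsamples. We study what is possible if the estimator, a symmetric function of i.i.d. units, is only known to be asymptotically normal, and the test uses nothing but full-sample and subsample estimates. If the subsamples are nested and the smallest contains a fraction $\varepsilon$ of the units, the supremum of the power of level $\alpha$ tests against distant local alternatives is exactly $\min\{1,2\alpha/\varepsilon\}$. For the grid of Dette and Schumann, no critical value brings the worst-case size of their test below 10%. For any fixed finite design in which no unit belongs to all subsamples, the smallest detectable local distance is of order $\alpha^{-1/(\rho-1)}$ as $\alpha\to0$, where $\rho$ is the fractional matching number of the design. This is the behavior of a $t$-test with $\rho-1$ degrees of freedom. If all subsamples with at least $\varepsilon n$ units may be used, the order is $\alpha^{-\varepsilon}$, up to a logarithmic factor.

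## 1 Introduction

Difference-in-Differences (DiD) studies commonly support the parallel trends assumption by showing that placebo effects in the pre-treatment periods are small. Dette and Schumann (2024), henceforth DS, turn this practice into a formal equivalence test. Their test for the root mean square (RMS) of the placebo effects needs no standard errors. It recomputes the estimator on nested subsamples and uses the spread of the results as a scale. It can therefore be run with any estimator, including one whose variance is hard to derive.

Its justification requires that the subsample estimates converge jointly to a rescaled Brownian motion. DS stress that this does not follow from ordinary asymptotic normality. This leaves open whether the stronger assumption is needed for the test itself. A larger critical value, another function of the same estimates, or another choice of subsamples might make it unnecessary.

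We answer these questions for i.i.d. units, symmetric estimators and tests that see only the full-sample and subsample estimates. We require asymptotic level $\alpha$ for every asymptotically normal estimator, and we measure local power for least squares in the canonical DiD model. There are three results.

First, suppose that a fraction $\omega>0$ of the units belongs to every subsample, as happens under nesting. Then no test has power above $2\alpha/\omega$ against distant local alternatives, and the constant is sharp for every finite design. The bound also applies to tests that use the entire sequential process. For the grid of DS and $\alpha=5\%$, it equals one half.

Second, suppose that finitely many subsamples are used and no unit belongs to all of them. Then the worst-case size of the self-normalized test with critical value $q$ is of exact order $q^{-(\rho-1)}$, where $\rho$ is the value of a linear program that records which subsamples overlap. No other test improves on the resulting order of the detectable distance. Thus $\rho-1$ plays the role of the degrees of freedom. It equals $K-1$ for $K$ disjoint folds, but only $1/(K-1)$ for the jackknife built from the same folds.

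Third, if each subsample contains at least $\varepsilon n$ units, a fixed finite design has at most $1/\varepsilon-1$ degrees of freedom. Using all such subsamples gives $1/\varepsilon$, up to a logarithmic factor in the detectable distance.

Our paper is related to the literature on inference from subsample estimates. Self-normalization by recursive estimates is developed in Shao (2010) and, for relevant hypotheses, in Dette, Kokot and Volgushev (2020). Volgushev and Shao (2014) give sufficient conditions for the required joint convergence. Wu (1990), Ohlendorff et al. (2025) and Li, Ertefaie and van der Laan (2026) treat other overlapping subsamples of proportional size for asymptotically linear estimators. Two classical methods need only a marginal limit: $t$-tests on disjoint groups (Ibragimov and Müller, 2010) and subsampling with a vanishing fraction of the data (Politis and Romano, 1994). We are not aware of earlier sharp bounds for overlapping subsamples of proportional size under marginal normality. Our criterion, validity for every model that satisfies a given weak convergence, is that of Müller (2011). Müller (2007) uses a similar requirement to rule out consistent long-run variance estimation.

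The proofs borrow several ideas. Our first construction combines the min-hash of Broder (1997) with the representation of Box and Muller (1958). Bavarian et al. (2020) prove that min-hash is optimal in a related two-party agreement problem. Our size bounds rest on the inequality of Finner (1992), and the use of linear programming duality to show that such inequalities are tight follows Friedgut and Kahn (1998). The use of reverse hypercontractivity to limit agreement among many parties is due to Mossel et al. (2006).

Section 2 recalls the model and the test, and Section 3 formulates the problem. Sections 4 and 5 state the results. Section 6 shows that the size distortion occurs for a familiar estimator, and Section 7 concludes. All proofs are in the Appendix.

## 2 The self-normalized test in the canonical DiD model

There are $n$ units, a fixed number $T$ of pre-treatment periods, and a base period $T+1$. Let $G_i\in\{0,1\}$ indicate the treatment group. Subtracting the base period in the two-way fixed effects model gives

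$$\Delta_{i,l}:=Y_{i,l}-Y_{i,T+1}=\mu_l+\beta_lG_i+u_{i,l}-u_{i,T+1},\qquad l=1,\dots,T. \tag{2.1}$$

In what we call the *canonical model*, the $G_i$ are i.i.d. and non-degenerate. The $u_{i,l}$ are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$, and independent of the $G_i$. We fix these distributions and put $s^2=\sigma^2/\operatorname{Var}(G_i)$.

For a set $S$ of units, the least squares estimator $\tilde\beta(S)$ is the difference between the two group means of $\Delta_i$ in $S$. We set it to zero if a group is absent. As $|S|\to\infty$,

$$\sqrt{|S|}\,(\tilde\beta(S)-\beta)\overset{d}{\to}\mathrm N\big(0,s^2(I+\mathbf 1\mathbf 1')\big),\qquad \mathbf 1=(1,\dots,1)'.$$

With $\beta_{RMS}=\|\beta\|/\sqrt T$ and a fixed threshold $\zeta>0$, the hypotheses are

$$\mathrm H_0:\beta_{RMS}\ge\zeta\qquad\text{vs.}\qquad \mathrm H_1:\beta_{RMS}<\zeta. \tag{2.2}$$

For a general estimator $\hat\beta$, write $Q(S)=\|\hat\beta(S)\|^2/T$. Let $S_0=\{1,\dots,n\}$. Given subsamples $S_1,\dots,S_K$, positive weights $\nu_k$ summing to one, and a critical value $q>0$, the self-normalized test rejects $\mathrm H_0$ whenever

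$$Q(S_0)+q\Big(\sum_{k=1}^K\nu_k\big(Q(S_k)-Q(S_0)\big)^2\Big)^{1/2}<\zeta^2. \tag{2.3}$$

DS use equal weights and nested subsamples with fractions $\frac15,\frac25,\frac35,\frac45$. Their Theorem 4.3 shows that a Brownian quantile, $q\approx2.1$ at the 5% level, gives the correct asymptotic level. It relies on their Assumption 4.1,

$$\Big\{\sqrt n\big(\hat\beta(\{1,\dots,\lfloor\lambda n\rfloor\})-\beta\big)\Big\}_{\lambda\in[\varepsilon,1]}\rightsquigarrow\Big\{\lambda^{-1}\Sigma^{1/2}\vec{\mathbb B}(\lambda)\Big\}_{\lambda\in[\varepsilon,1]}, \tag{2.4}$$

where $\vec{\mathbb B}$ is a standard Brownian motion in $\mathbb R^T$. They verify (2.4) for least squares, and our results do not call that case into question.

## 3 Testing under asymptotic normality alone

### 3.1 Validity and local power

We replace (2.4) by the following condition.

**Assumption 3.1.** *The units $O_1,O_2,\dots$ are i.i.d. elements of a measurable space, and $\hat\beta(S)=b_{|S|}((O_i)_{i\in S})$ for symmetric measurable maps $b_m$. For some positive definite $\Sigma$,*

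$$\sqrt m\,\big(b_m(O_1,\dots,O_m)-\beta\big)\overset d\to\mathrm N(0,\Sigma)\quad\text{as }m\to\infty.$$

A *model* is a distribution of the units together with maps $b_m$ that satisfy this assumption. Since the units are i.i.d., putting them in random order before forming subsamples changes nothing.

Let $\mathcal S_n$ be a family of subsets of $S_0$ that includes $S_0$. A *test based on* $\mathcal S_n$ is a sequence $\psi$ of measurable functions $\psi_n$ of $(\hat\beta(S))_{S\in\mathcal S_n}$ with values in $[0,1]$. It is *valid at level* $\alpha$ if

$$\limsup_{n\to\infty}\mathbb E\psi_n\le\alpha\quad\text{for every model with }\beta_{RMS}\ge\zeta.$$

This is a pointwise requirement, as in Theorem 4.3 of DS. We write $\bar\alpha(q)$ for the worst-case size of the test (2.3), that is, the smallest level at which it is valid.

Consistency against fixed alternatives is easy to achieve: reject when $Q(S_0)<\zeta^2-n^{-1/4}$. We therefore compare tests by local power. Let $\mathbb E_h$ denote expectation in the canonical model with $\hat\beta=\tilde\beta$ and $\beta=(\zeta-hs/\sqrt n)\mathbf 1$. Define

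$$\mathcal P_\psi(h)=\liminf_{n\to\infty}\mathbb E_h\psi_n,\qquad \mathcal P_\psi(\infty)=\liminf_{h\to\infty}\mathcal P_\psi(h).$$

The *detectable distance* is

$$H(\alpha)=\inf\big\{H>0:\text{ some }\psi\text{ valid at level }\alpha\text{ has }\mathcal P_\psi(h)\ge\tfrac12\text{ for all }h\ge H\big\}.$$

For comparison, a $t$-test with $d$ degrees of freedom needs a distance of order $\alpha^{-1/d}$ as $\alpha\to0$. A test with a consistent standard error needs order $\sqrt{\log(1/\alpha)}$.

### 3.2 Subsample designs

Let $\mathcal S_n=\{S_0,S_1,\dots,S_K\}$. For $a\subset\{1,\dots,K\}$, let $S^a$ be the set of units that belong to $S_k$ for $k\in a$ and to none of the other sets $S_1,\dots,S_K$.

**Assumption 3.2.** *The number $K$ is fixed. For each $a$ we have $|S^a|/n\to w_a$, and $S^a$ is empty if $w_a=0$. The fractions $\lambda_k=\sum_{a\ni k}w_a$ are positive.*

Put $\lambda_0=1$ and $\lambda_*=\min_k\lambda_k$. Two features of a design matter. The first is $\omega=w_{\{1,\dots,K\}}$, the fraction of units common to all subsamples. The second is the *fractional matching number*

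$$\rho=\max_{x\ge0}\Big\{\sum_{k=1}^Kx_k:\sum_{k\in a}x_k\le1\ \text{ for all }a\Big\}=\min_{y\ge0}\Big\{\sum_ay_a:\sum_{a\ni k}y_a\ge1\ \text{ for all }k\Big\}. \tag{3.1}$$

Here $a$ ranges over the sets with $w_a>0$, and the equality is linear programming duality. If the $x_k$ were restricted to $\{0,1\}$, the maximum would be the largest number of pairwise disjoint subsamples.

If $\omega>0$, then $\rho=1$. If $\omega=0$, then $x_k=1/(K-1)$ is feasible, so $\rho>1$. Moreover, every feasible $x$ satisfies $\sum_kx_k\lambda_k=\sum_aw_a\sum_{k\in a}x_k\le1$. Hence

$$\rho\le1/\lambda_*. \tag{3.2}$$

## 4 Theory

### 4.1 Subsamples with a common core

Let $\varphi$ denote the standard normal density.

**Theorem 4.1.**

*(1) Suppose that all sets in $\mathcal S_n$, however many there are, contain a set $S_*$ with $|S_*|/n\to\omega>0$. Then every test that is valid at level $\alpha$ satisfies*

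$$\int\mathcal P_\psi(\kappa z)\varphi(z)\,dz\le\frac\alpha\omega\quad\text{for all }\kappa>0,\qquad\text{and}\qquad \mathcal P_\psi(\infty)\le\frac{2\alpha}\omega.$$

*(2) If Assumption 3.2 holds with $\omega>0$, then $\bar\alpha(q)\ge\omega/2$ for every $q$, and*

$$\lim_{q\to\infty}\bar\alpha(q)=\omega/2.$$

*(3) If Assumption 3.2 holds with $\omega>0$, then*

$$\sup\{\mathcal P_\psi(\infty):\psi\text{ is valid at level }\alpha\}=\min\{1,2\alpha/\omega\}.$$

**Remark 4.1.**

(a) For nested subsamples, $\omega$ is the smallest fraction $\varepsilon$. Part (1) covers every function of the whole process in (2.4). With the grid of DS, the test (2.3) has worst-case size at least 10% for every critical value. Any test that uses the same estimates and is valid at the 5% level has $\mathcal P_\psi(\infty)\le\frac12$. On the other hand, if $\varepsilon<2\alpha$, a single finite critical value is valid at level $\alpha$ in all models.

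(b) The example behind part (1) is elementary. Among $m$ independent standard normal vectors in the plane, the one closest to the origin has the law $\mathrm N(0,I/m)$, exactly like their average. With probability $\omega$, the closest vector of the full sample lies in the common core. All subsamples then report the same error, and their agreement is mistaken for precision.

(c) DS recommend reporting the smallest threshold at which equivalence can be concluded. Let $\hat\zeta_n$ be any upper confidence bound for $\beta_{RMS}$ that is based on $\mathcal S_n$ and has asymptotic coverage at least $1-\alpha$ in every model. Then $\mathbb 1\{\hat\zeta_n<\zeta\}$ is a valid test. If $\alpha<\omega/2$, part (1) shows that $\hat\zeta_n$ cannot be $\sqrt n$-consistent uniformly near $\zeta\mathbf 1$, even for least squares.

### 4.2 Subsamples without a common core

**Theorem 4.2.** *Let Assumption 3.2 hold with $\omega=0$. There are positive constants $c$ and $C$, depending only on the design and the weights $\nu_k$, with the following properties.*

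*(1) Every test that is valid at level $\alpha$ satisfies, for every integer $L\ge1$,*

$$\frac1L\sum_{j=1}^L\mathcal P_\psi(L+j)\le C\alpha L^{\rho-1}.$$

*(2) For all $q\ge1$,*

$$c\,q^{-(\rho-1)}\le\bar\alpha(q)\le C\,q^{-(\rho-1)}.$$

*(3) For all sufficiently small $\alpha$,*

$$c\,\alpha^{-1/(\rho-1)}\le H(\alpha)\le C\,\alpha^{-1/(\rho-1)}.$$

Table 1 evaluates $\rho$ for common designs. In the last three rows, constant weights $x_k$ attain the bound (3.2).

| Design | $\omega$ | $\rho-1$ |
|---|---|---|
| Nested, smallest fraction $\varepsilon$ | $\varepsilon$ | $0$ |
| $K$ subsamples of fraction $\lambda$, overlapping as independent draws do | $\lambda^K$ | $0$ |
| Leave out one of $K$ equal folds | $0$ | $1/(K-1)$ |
| All unions of $d$ out of $B$ equal folds, $d<B$ | $0$ | $B/d-1$ |
| $K$ disjoint equal folds | $0$ | $K-1$ |

*Table 1: Degrees of freedom under asymptotic normality alone.*

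**Remark 4.2.**

(a) For an asymptotically linear estimator, ten disjoint folds and the ten leave-one-fold-out samples carry the same information asymptotically. Both lead to a $t$-test with nine degrees of freedom. Under Assumption 3.1 the first design still has $H(\alpha)\asymp\alpha^{-1/9}$, whereas the second has $H(\alpha)\asymp\alpha^{-9}$.

(b) The test of DS already evaluates the estimator on one fifth of the data. One can instead compute $Q$ on five disjoint fifths and apply a one-sided $t$-test, as in Ibragimov and Müller (2010). This is valid under Assumption 3.1 and has four degrees of freedom. By (3.2) and Theorems 4.1 and 4.2, no fixed finite design with $\lambda_*\ge1/5$ has more.

## 5 Equivalence testing with an unlimited number of subsamples

The constants in Theorem 4.2 depend on the design, so that result does not cover a growing number of subsamples. We now allow every subsample with at least $\varepsilon n$ units.

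Let $\mathbf S$ contain each unit independently with probability $\theta_n=\varepsilon+n^{-1/3}$, for $n$ large enough that $\theta_n<1$. Let $\mathbb P^*$ denote probability over $\mathbf S$ given the data. By convention, $Q(S)=\zeta^2$ if $|S|<\varepsilon n$. Put

$$q=16\alpha^{-\varepsilon},\qquad M=\frac3{1-\sqrt\varepsilon},\qquad\gamma=q^{-M/\varepsilon},$$

and reject $\mathrm H_0$ whenever

$$\mathbb P^*\Big(Q(S_0)+q\,|Q(\mathbf S)-Q(S_0)|<\zeta^2\Big)\ge1-\gamma. \tag{5.1}$$

**Theorem 5.1.** *Let $\varepsilon\in(0,1)$ and $\mathcal S_n=\{S\subset S_0:|S|\ge\varepsilon n\}$. The test (5.1) is valid at level $\alpha$. There are positive constants $c$ and $C$, depending only on $\varepsilon$, such that for all sufficiently small $\alpha$*

$$c\,\alpha^{-\varepsilon}\le H(\alpha)\le C\,\alpha^{-\varepsilon}\sqrt{\log(1/\alpha)}.$$

**Remark 5.1.**

(a) The exponent corresponds to $1/\varepsilon$ degrees of freedom, one more than (3.2) allows. With finitely many subsamples, the estimates can agree spuriously near any of about $q$ different values, and the probabilities of these events add up. The test (5.1) demands agreement of nearly all subsamples. The proof shows that a given estimator can produce such agreement near essentially only one value. This saves a factor $q$ in the size.

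(b) The theorem determines the exponent of $\alpha$. We do not know whether the logarithmic factor is needed. The constants in (5.1) are chosen for the proof and are not meant for applications.

## 6 Illustration

The estimators behind our lower bounds are built for that purpose. The size distortion in Theorem 4.1 also occurs for a standard location estimator.

Let $T=2$, and let each unit be a matched pair of a treated and a control individual. Let $D_i\in\mathbb R^2$ be the within-pair difference of the vectors $\Delta$, with mean $\beta$. The *medoid* minimizes $\sum_i\|D_i-b\|^2$ over the observed values $b\in\{D_1,\dots,D_m\}$, with ties broken lexicographically. Equivalently, it is the observation closest to the sample mean.

**Proposition 6.1.** *Let the $D_i$ be i.i.d. with mean $\beta$, finite covariance matrix $\Omega$ and a density $f$ that is continuous and positive at $\beta$. Then the medoid satisfies Assumption 3.1 with*

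$$\Sigma=\Omega+\frac1{2\pi f(\beta)}I.$$

*Let Assumption 3.2 hold with $\omega>0$. For each $\delta>0$ there is a $c>0$ such that, if $\beta_{RMS}=\zeta$ and $f(\beta)\operatorname{tr}\Omega\le c$, then for every $q$ the test (2.3) based on the medoid satisfies*

$$\liminf_{n\to\infty}\mathbb P(\text{reject})\ge\omega/2-\delta.$$

The condition on $f$ holds, for example, for an equal mixture of two well-separated normal distributions. With the grid of DS, the rejection probability on the boundary of the null hypothesis is then at least about 10%, at any nominal level.

## 7 Conclusion

The sequential assumption behind the RMS test of DS cannot be weakened to asymptotic normality. When $\alpha<\varepsilon/2$, no other use of the nested estimates restores the level while letting local power approach one. For a fixed finite design without a common core, the cost of the weaker assumption is determined, up to constants, by the fractional matching number. These conclusions concern tests that see only the estimates. When joint convergence has not been verified for the estimator at hand, they support the use of disjoint subsamples.

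## A Auxiliary results

### A.1 Inequalities for product measures

Let $O=(O_1,\dots,O_n)$ have i.i.d. components. We use two published results.

*Finner's inequality* (Finner, 1992). For each $S$ in a finite family of subsets of $\{1,\dots,n\}$, let $f_S\ge0$ be a function of $(O_i)_{i\in S}$. If the weights $x_S\ge0$ satisfy $\sum_{S\ni i}x_S\le1$ for every $i$, then

$$\mathbb E\prod_Sf_S^{x_S}\le\prod_S(\mathbb Ef_S)^{x_S}. \tag{A.1}$$

*Reverse hypercontractivity* (Mossel, Oleszkiewicz and Sen, 2013). Obtain $O'$ from $O$ by keeping each component with probability $\theta<1$ and otherwise replacing it with an independent copy, independently across components. Then, for measurable sets $A$ and $B$,

$$\mathbb P(O\in A,\,O'\in B)\ge\min\{\mathbb P(O\in A),\mathbb P(O\in B)\}^{2/(1-\sqrt\theta)}. \tag{A.2}$$

The exponent does not depend on the distribution. The result for finite spaces therefore extends to general ones, by approximating $A$ and $B$ with finite unions of rectangles.

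The next lemma is a version of the tail bound of Gavinsky et al. (2015).

**Lemma A.1.** *Let $\mathbf S$ be a random subset, independent of $O$, with $\mathbb P(i\in\mathbf S)=\theta>0$ for all $i$. For each $S$, let $F_S$ be an event determined by $(O_i)_{i\in S}$, and put $U=\sum_S\mathbb P(\mathbf S=S)\mathbb 1_{F_S}$. If $\mathbb EU\le p$ with $p>0$, then for every $u>0$*

$$\mathbb P(U\ge u)\le(2p^u)^{1/\theta}.$$

*Proof.* We may assume $p<1$. Apply (A.1) with $x_S=\mathbb P(\mathbf S=S)/\theta$, and with $f_S=1/p$ on $F_S$ and $f_S=1$ elsewhere. The inequality between geometric and arithmetic means gives

$$\mathbb Ep^{-U/\theta}\le\Big(\sum_S\mathbb P(\mathbf S=S)\,\mathbb Ef_S\Big)^{1/\theta}\le2^{1/\theta}.$$

The claim follows from Markov's inequality. ∎

### A.2 Null models that imitate local alternatives

All estimators constructed below are set to zero when a group is absent from the subsample, as $\tilde\beta$ is. This does not affect their limit distributions. With this convention, subtracting $hs\mathbf 1/\sqrt n$ from all least squares estimates at $\beta=\zeta\mathbf 1$ gives exactly their joint law under $\mathbb E_h$.

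Fix an integer $R\ge2$ such that, for large $n$, every $S\in\mathcal S_n$ has $|S|>n/R$. Let $N(m)$ be the smallest power of $R$ that is at least $m$. If $n$ is a large power of $R$, then $N(|S|)=n$ for all $S\in\mathcal S_n$.

**Lemma A.2.** *Let $L\ge1$ be an integer and $0<t\le1/(30\sqrt R)$. Attach i.i.d. auxiliary variables to the units. Let $J(S)\in\{0,1,\dots,L\}$ be a symmetric function of the auxiliary variables in $S$, whose form depends only on $|S|$. Suppose that $\mathbb P(J(S)=j)\le t/L$ for all $S$ and all $j\ge1$. Then every test that is valid at level $\alpha$ satisfies*

$$\sum_{j=1}^L\mathcal P_\psi(L+j)\,\liminf_{n=R^i,\ i\to\infty}\mathbb P\big(J(S)=j\text{ for all }S\in\mathcal S_n\big)\le\alpha.$$

*Proof.* Take the canonical model with $\beta=\zeta\mathbf 1$. Let the record $O_i$ consist of $G_i$, $\Delta_i$, the base-period error $u_{i,T+1}$, the auxiliary variables and one further uniform variable. The last two are independent of each other and of the panel.

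Consider $m$ units, and write $J_m$ and $\tilde\beta_m$ for the corresponding statistics. When both groups are present,

$$\sqrt m(\tilde\beta_m-\beta)=s(A_m-e_m\mathbf 1).$$

Here $A_m\in\mathbb R^T$ and $e_m\in\mathbb R$ are the standardized differences of group means of $(u_{i,1},\dots,u_{i,T})'$ and of $u_{i,T+1}$. We have $(A_m,e_m)\overset d\to\mathrm N(0,I_{T+1})$, and $e_m$ is a function of the records.

Put $\kappa=2L$ and $a_{m,j}=(L+j)\sqrt{m/N(m)}$. Since $a_{m,j}\le\kappa$ and $\kappa\ge2$,

$$\frac{x^2}{2\kappa^2}\le\frac{(x+a_{m,j})^2}4+1,\qquad\text{so}\qquad\varphi(x+a_{m,j})\le e^{1-(x+a_{m,j})^2/4}\,\varphi(x/\kappa).$$

The points $a_{m,j}$ are equally spaced at distance at least $R^{-1/2}$. Comparison with an integral gives

$$\sum_je^{-(x+a_{m,j})^2/4}\le1+2\sqrt{\pi R}\le5\sqrt R.$$

Therefore, for all $x$,

$$\sum_{j=1}^L\mathbb P(J_m=j)\,\varphi(x+a_{m,j})\le10e\,t\sqrt R\;\frac{\varphi(x/\kappa)}\kappa\le\frac{\varphi(x/\kappa)}\kappa.$$

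Hence there is a probability density $g_m$ with

$$\sum_{j=1}^L\mathbb P(J_m=j)\,\varphi(x+a_{m,j})+\mathbb P(J_m=0)\,g_m(x)=\frac{\varphi(x/\kappa)}\kappa. \tag{A.3}$$

If $J_m=j\ge1$, let $\xi_m=-e_m-a_{m,j}$. If $J_m=0$, let $\xi_m$ be an independent draw from $g_m$. This draw is obtained symmetrically, by applying the quantile function of $g_m$ to the fractional part of the sum of the further uniform variables. Define

$$b_m=\tilde\beta_m+\frac s{\sqrt m}(e_m+\xi_m)\mathbf 1,\qquad\text{so that}\qquad\sqrt m(b_m-\beta)=s(A_m+\xi_m\mathbf 1).$$

The variable $J_m$ is independent of $(A_m,e_m)$. Conditioning on it and taking Fourier transforms in (A.3), we obtain for fixed $v\in\mathbb R^T$ and $r\in\mathbb R$

$$\mathbb E\exp(\mathrm iv'A_m+\mathrm ir\xi_m)=\exp(-\|v\|^2/2-\kappa^2r^2/2)+o(1).$$

Thus Assumption 3.1 holds with $\Sigma=s^2(I+\kappa^2\mathbf 1\mathbf 1')$, and this model belongs to the null hypothesis.

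Let $n$ be a large power of $R$, and let $E_{n,j}$ be the event that $J(S)=j$ for all $S\in\mathcal S_n$. For $j\ge1$, on this event

$$\hat\beta(S)=\tilde\beta(S)-(L+j)s\mathbf 1/\sqrt n\qquad\text{for all }S\in\mathcal S_n.$$

The events $E_{n,j}$ are disjoint and independent of the panel. Consequently

$$\mathbb E\psi_n\ge\sum_{j=1}^L\mathbb P(E_{n,j})\,\mathbb E_{L+j}\psi_n.$$

Taking lower limits along the powers of $R$ proves the lemma. ∎

## B Mathematical proofs

### B.1 Properties of the test (2.3)

Let Assumption 3.2 hold.

*Power.* Under $\mathbb E_h$, put

$$W(S)=\frac{\sqrt n\,(Q(S)-\zeta^2)}{2\zeta s}+h.$$

If $|S|/n\to\lambda>0$, the delta method gives $W(S)\overset d\to\mathrm N(0,(1+1/T)/\lambda)$. The limiting variance is at most $2/\lambda$. The test rejects if $|W(S_k)|<h/(2q+1)$ for $k=0,\dots,K$. Hence, for $h>0$, its local power satisfies

$$\mathcal P_\psi(h)\ge1-2(K+1)\exp\Big(-\frac{\lambda_*h^2}{4(2q+1)^2}\Big). \tag{B.1}$$

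*Size.* Rejection requires $Q(S_0)<\zeta^2$. If $\beta_{RMS}>\zeta$, the probability of this tends to zero. Consider therefore a model with $\beta_{RMS}=\zeta$, and define

$$Z(S)=\frac{T\sqrt n\,(\zeta^2-Q(S))}{2\sqrt{\beta'\Sigma\beta}},\qquad Z_k=Z(S_k). \tag{B.2}$$

By the delta method, $Z_k\overset d\to\mathrm N(0,1/\lambda_k)$ for each $k$. Put $\eta=1/(q\min_k\sqrt{\nu_k})$, and suppose that $\eta\le1/2$. Rejection implies $Z_0>0$ and $|Z_k-Z_0|\le\eta Z_0$ for all $k$.

For $j\in\mathbb Z$, let $z_j=(1+\eta)^j$ and $I_j=[(1-\eta)z_j,(1+\eta)^2z_j]$, and define the events

$$B_j=\{z_j\le Z_0<z_{j+1}\},\qquad E_j=\{Z_k\in I_j\text{ for }k=1,\dots,K\}.$$

Rejection implies that $B_j\cap E_j$ occurs for some $j$. Since $Z_0$ has a continuous limit law,

$$\limsup_{n\to\infty}\mathbb P(\text{reject})\le\sup_{\ell\ge1}\ \limsup_{n\to\infty}\sum_{|j|\le\ell}\mathbb P(B_j\cap E_j). \tag{B.3}$$

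The interval $I_j$ has length at most $4\eta z_j$ and lies in $[z_j/2,\infty)$. As $4/\sqrt{2\pi}<2$, we have for each fixed $j$, all $k$ and all large $n$

$$\mathbb P(Z_k\in I_j)\le p_j:=2\eta z_j\exp(-\lambda_*z_j^2/8).$$

Using $\eta z_j\le2(z_j-z_{j-1})$ to compare the sum with an integral, we find a constant $C_0$ depending only on $\lambda_*$ such that

$$\sup_jp_j\le C_0\eta,\qquad\sum_jp_j\le C_0. \tag{B.4}$$

### B.2 Proof of Theorem 4.1

*Part (1).* Take the canonical model with $\beta=\zeta\mathbf 1$. Attach to each unit an independent vector $X_i\sim\mathrm N(0,I_2)$. Let $\xi(S)$ be the first coordinate of the vector of smallest norm among $(X_i)_{i\in S}$, with value zero in the case of a tie.

The variables $\|X_i\|^2/2$ are standard exponential and independent of the directions of the $X_i$, which are uniform. The minimum of $m$ standard exponential variables is exponential with mean $1/m$. The selected vector therefore has the law $\mathrm N(0,I_2/m)$, and $\xi(S)\sim\mathrm N(0,1/|S|)$. It follows that

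$$\hat\beta(S)=\tilde\beta(S)-\kappa s\,\xi(S)\mathbf 1$$

satisfies Assumption 3.1 with $\Sigma=s^2(I+(1+\kappa^2)\mathbf 1\mathbf 1')$.

The index selected in the full sample is uniform on $\{1,\dots,n\}$ and independent of $\xi(S_0)$. Both are independent of the panel. If the index lies in $S_*$, then $\xi(S)=\xi(S_0)$ for all $S\in\mathcal S_n$. Given this event and $\sqrt n\,\xi(S_0)=z$, the estimates have their joint law under $\mathbb E_{\kappa z}$. Thus

$$\mathbb E\psi_n\ge\frac{|S_*|}n\int\mathbb E_{\kappa z}\psi_n\;\varphi(z)\,dz.$$

Validity and Fatou's lemma give the first inequality. For the second, restrict the integral to $z>0$, let $\kappa\to\infty$ and apply Fatou's lemma again.

*Part (2).* The test (2.3) is valid at level $\bar\alpha(q)$, and $\mathcal P_\psi(\infty)=1$ by (B.1). Part (1) gives $\bar\alpha(q)\ge\omega/2$.

For the upper bound we use (B.3). We may assume $K\ge2$, listing a subsample twice if necessary. Let $S_*=S_1\cap\dots\cap S_K$ and $O_*=(O_i)_{i\in S_*}$. Fix $\gamma\in(0,1)$ and $u>\omega$, and put

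$$f_{jk}=\mathbb P(Z_k\in I_j\mid O_*),\qquad F_j=\{\max_{1\le k\le K}f_{jk}>\gamma\}.$$

The following bounds hold for fixed $j$ and large $n$. By Markov's inequality, $\mathbb P(F_j)\le Kp_j/\gamma$.

Each unit outside $S_*$ belongs to at most $K-1$ of the subsamples. Applying (A.1) conditionally on $O_*$, with all weights equal to $1/(K-1)$, gives

$$\mathbb P(E_j\mid O_*)\le\prod_{k=1}^Kf_{jk}^{1/(K-1)}.$$

Outside $F_j$, the right-hand side is at most $\gamma^{1/(K-1)}\sum_kf_{jk}$. Hence

$$\mathbb P(E_j\setminus F_j)\le K\gamma^{1/(K-1)}p_j. \tag{B.5}$$

The indicator of $F_j$ is a symmetric function of $O_*$. Let $U_j$ be the average of this function over all subsets of $|S_*|$ units. The event $B_j$ is invariant under permutations of the units, so

$$\mathbb P(B_j\cap F_j)=\mathbb E[\mathbb 1_{B_j}U_j]\le u\,\mathbb P(B_j)+\mathbb P(U_j\ge u). \tag{B.6}$$

Lemma A.1, with $\mathbf S$ uniform among these subsets, gives

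$$\limsup_{n\to\infty}\mathbb P(U_j\ge u)\le2^{1/\omega}(Kp_j/\gamma)^{u/\omega}.$$

Also $\sum_j\mathbb P(B_j)=\mathbb P(Z_0>0)\to1/2$. Combining (B.3)–(B.6) yields

$$\bar\alpha(q)\le\frac u2+KC_0\gamma^{1/(K-1)}+2^{1/\omega}(K/\gamma)^{u/\omega}\,C_0\,(C_0\eta)^{u/\omega-1},$$

because the right-hand side does not depend on the model. The last term vanishes as $q\to\infty$, since $u>\omega$. Letting then $\gamma\downarrow0$ and $u\downarrow\omega$ proves part (2).

*Part (3).* The upper bound is part (1). Conversely, multiply the test (2.3) by $\min\{1,\alpha/\bar\alpha(q)\}$. The resulting randomized test is valid at level $\alpha$. By (B.1), it has $\mathcal P_\psi(\infty)=\min\{1,\alpha/\bar\alpha(q)\}$. Let $q\to\infty$ and use part (2). ∎

### B.3 Proof of Theorem 4.2

*Part (1).* Let $y$ attain the minimum in (3.1), and let $\mathcal A=\{a:y_a>0\}$. Choose an integer $R>1/\lambda_*$ and

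$$t=\min\Big\{\frac1{30\sqrt R},\frac1{2(K+1)}\Big\}.$$

Each unit receives the following independent auxiliary variables: a type $\tau_i$ that is uniform on $\mathcal A$, and variables $X_i,V_{i,1},\dots,V_{i,L}$ that are uniform on $[0,1]$.

Within a set $S$, call unit $i$ *marked* if $X_i\le1/N(|S|)$. If no unit is marked, put $J(S)=0$. Otherwise, let $Y(S)$ be the sum of $y_{\tau_i}$ over the marked units. Call $j\in\{1,\dots,L\}$ *approved in* $S$ if

$$V_{i,j}\le(t/L)^{y_{\tau_i}/Y(S)}\quad\text{for every marked }i\in S.$$

Given the marks and types, each $j$ is approved with probability exactly $t/L$. Put $J(S)=j$ if $j$ is the only approved index, and $J(S)=0$ if there is no unique approved index. The conditions of Lemma A.2 hold.

Let $n$ be a large power of $R$, so that all sets $S_0,\dots,S_K$ use the same marks. Let $E$ be the event that, for each $a\in\mathcal A$, the set $S^a$ contains exactly one marked unit, that this unit has type $a$, and that no other unit is marked. Then

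$$\mathbb P(E)=\Big(1-\frac1n\Big)^{n-|\mathcal A|}\prod_{a\in\mathcal A}\frac{|S^a|}{n|\mathcal A|}\ \longrightarrow\ c_0:=e^{-1}\prod_{a\in\mathcal A}\frac{w_a}{|\mathcal A|}>0.$$

On $E$, the constraints in (3.1) give $Y(S_k)=\sum_{a\ni k}y_a\ge1$ for $k\ge1$. Also $Y(S_0)=\rho\ge1$.

Fix $j$, and condition on marks and types for which $E$ occurs. With probability $(t/L)^\rho$, every marked unit satisfies $V_{i,j}\le(t/L)^{y_{\tau_i}}$. Since $Y(S_k)\ge1$, the index $j$ is then approved in every $S_k$. Independently of this, the probability that some other index is approved in some $S_k$ is at most $(K+1)t\le1/2$. Therefore

$$\liminf_{n=R^i,\ i\to\infty}\mathbb P\big(J(S_0)=\dots=J(S_K)=j\big)\ge\frac{c_0}2\Big(\frac tL\Big)^\rho.$$

Lemma A.2 now gives part (1) with the constant $2/(c_0t^\rho)$.

*Part (2).* Let $x$ attain the maximum in (3.1). By (A.1), for fixed $j$ and large $n$,

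$$\mathbb P(E_j)\le\prod_{k=1}^K\mathbb P(Z_k\in I_j)^{x_k}\le p_j^\rho.$$

From (B.3) and (B.4) we obtain $\bar\alpha(q)\le C_0(C_0\eta)^{\rho-1}$ whenever $\eta\le1/2$. The remaining values of $q\ge1$ form a bounded set and are covered by enlarging $C$.

For the lower bound, (B.1) provides a constant $C_1\ge1$ such that the test (2.3) has $\mathcal P_\psi(h)\ge1/2$ for all $h\ge C_1q$. Apply part (1) to this test, with level $\bar\alpha(q)$ and $L=\lceil C_1q\rceil$.

*Part (3).* By part (2), the test (2.3) is valid at level $\alpha$ for some $q$ of order $\alpha^{-1/(\rho-1)}$. Then $H(\alpha)\le C_1q$. Conversely, suppose that a valid test has $\mathcal P_\psi(h)\ge1/2$ for all $h\ge H$. Part (1) with $L=\lceil H\rceil$ gives $H+1\ge(2C\alpha)^{-1/(\rho-1)}$. This proves the lower bound for small $\alpha$. ∎

### B.4 Proof of Theorem 5.1

*Lower bound.* Choose an integer $R>1/\varepsilon$ and $t=1/(30\sqrt R)$. For an integer $L\ge1$, put $g=\varepsilon^{-1}\log(L/t)$. Attach standard exponential variables $X_i$ to the units. Let $J(S)=L$ if

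$$|S|\ge\varepsilon N(|S|)\qquad\text{and}\qquad\min_{i\in S}X_i>g/N(|S|),$$

and let $J(S)=0$ otherwise. Then $\mathbb P(J(S)=L)\le e^{-g\varepsilon}=t/L$.

Let $n$ be a power of $R$. The event $\min_{i\le n}X_i>g/n$ has probability $(t/L)^{1/\varepsilon}$, and it implies $J(S)=L$ for all $S\in\mathcal S_n$. By Lemma A.2, every test that is valid at level $\alpha$ satisfies

$$\mathcal P_\psi(2L)\le\alpha(L/t)^{1/\varepsilon}.$$

If $\mathcal P_\psi(h)\ge1/2$ for all $h\ge H$, the choice $L=\lceil H\rceil$ gives $H+1\ge t(2\alpha)^{-\varepsilon}$.

*Validity of (5.1).* Rejection requires $Q(S_0)<\zeta^2$, so it again suffices to consider $\beta_{RMS}=\zeta$. Define $Z(S)$ by (B.2), and put $\eta=1/q$ and $\Lambda=(1+\eta)/(1-\eta)$. The set $\mathbf S$ is independent of the data, $|\mathbf S|/n\to\varepsilon$ in probability, and $\mathbb P(|\mathbf S|<\varepsilon n)\to0$. Hence $Z(\mathbf S)\overset d\to\mathrm N(0,1/\varepsilon)$.

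Call $S$ *good* for the sample $O$ if $|Z(S)-Z_0|<\eta Z_0$. The rejection event $\mathcal R$ is the event that $\mathbb P^*(\mathbf S\text{ is good})\ge1-\gamma$. Suppose that $\mathbb P(\mathcal R)>0$, and let $x_n>0$ be a median of $Z_0$ given $\mathcal R$.

We first show that, on $\mathcal R$, the value of $Z_0$ is rarely far from $x_n$. Put

$$A=\mathcal R\cap\{Z_0\le x_n\},\qquad B=\mathcal R\cap\{Z_0>\Lambda x_n\},$$

so that $\mathbb P(A)\ge\mathbb P(B)$. Let $O'$ agree with $O$ on $\mathbf S$ and consist of independent copies elsewhere. Then $(O',\mathbf S)$ has the same law as $(O,\mathbf S)$, and both samples give the same value of $Z(\mathbf S)$.

If $O\in A$ and $O'\in B$, then $\mathbf S$ cannot be good for both samples. Indeed, this would require both $Z(\mathbf S)<(1+\eta)x_n$ and $Z(\mathbf S)>(1-\eta)\Lambda x_n=(1+\eta)x_n$. Consequently

$$\mathbb P(O\in A,\,O'\in B)\le2\,\mathbb P(O\in\mathcal R,\ \mathbf S\text{ is not good for }O)\le2\gamma.$$

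For large $n$ we have $2/(1-\sqrt{\theta_n})\le M$, and (A.2) gives

$$\mathbb P(B)\le(2\gamma)^{1/M}\le2\eta^{1/\varepsilon}.$$

The same argument, applied to $\mathcal R\cap\{Z_0\ge x_n\}$ and $\mathcal R\cap\{Z_0<x_n/\Lambda\}$, bounds the probability of the latter event by $2\eta^{1/\varepsilon}$.

On the remaining part of $\mathcal R$ we have $\mathbb P^*(Z(\mathbf S)\in\mathcal I_n)\ge1-\gamma$, where

$$\mathcal I_n=[(1-\eta)x_n/\Lambda,\ (1+\eta)\Lambda x_n]$$

is a non-random interval. The logarithm of the ratio of its endpoints is $3\log\Lambda\le12\eta$. Since $z\varphi(z)\le1/4$, every centered normal law assigns it probability at most $3\eta$. By Pólya's theorem, $\mathbb P(Z(\mathbf S)\in\mathcal I_n)\le4\eta$ for large $n$.

Lemma A.1 therefore bounds the probability of the remaining part by

$$\big(2(4\eta)^{1-\gamma}\big)^{1/\theta_n}\le(12\eta)^{1/\theta_n}.$$

Here we used $\gamma\le\eta$ and $\eta^{-\eta}\le3/2$. Altogether,

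$$\limsup_{n\to\infty}\mathbb P(\mathcal R)\le4\eta^{1/\varepsilon}+(12\eta)^{1/\varepsilon}\le(16\eta)^{1/\varepsilon}=\alpha.$$

*Power of (5.1).* Define $W(S)$ as in Section B.1, and let $d^2=4\varepsilon^{-1}\log(8/\gamma)$. Under $\mathbb E_h$, both $W(S_0)$ and $W(\mathbf S)$ have centered normal limits with variance at most $2/\varepsilon$. Each therefore exceeds $d$ in absolute value with limiting probability at most $\gamma/4$. By Markov's inequality, the event

$$|W(S_0)|\le d\qquad\text{and}\qquad\mathbb P^*(|W(\mathbf S)|>d)\le\gamma$$

has probability at least $1-\gamma/4-1/4-o(1)$, which exceeds $1/2$ for large $n$. On this event, (5.1) holds whenever $h>(2q+1)d$. Hence $H(\alpha)\le(2q+1)d$, which is of order $\alpha^{-\varepsilon}\sqrt{\log(1/\alpha)}$. ∎

### B.5 Proof of Proposition 6.1

Let $v\in\mathbb R^2$, and let $g\ge0$ be continuous with compact support. Expanding the characteristic function and substituting $x=\sqrt n(D_1-\beta)$ in the term that involves $g$, we obtain

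$$\mathbb E\exp\Big(\frac{\mathrm iv'(D_1-\beta)}{\sqrt n}-g\big(\sqrt n(D_1-\beta)\big)\Big)=1-\frac1n\Big(\frac{v'\Omega v}2+f(\beta)\int(1-e^{-g(x)})\,dx\Big)+o(1/n).$$

Raise this to the power $|S^a|$. It follows that the sum $n^{-1/2}\sum_{i\in S^a}(D_i-\beta)$ and the point process $\{\sqrt n(D_i-\beta):i\in S^a\}$ converge jointly. The limits are a normal vector and an independent homogeneous Poisson process $\Pi_a$ of intensity $w_af(\beta)$. They are independent across $a$.

Let $N_k\sim\mathrm N(0,\Omega/\lambda_k)$ be the limit of the centered and rescaled mean of $S_k$. Let $\Pi_{(k)}$ be the union of the $\Pi_a$ with $k\in a$, and let $\Pi_{(0)}$ be the union of all of them. The map that selects the point of a configuration nearest to a given location is continuous wherever that point is unique. Hence the vectors $\sqrt n(\hat\beta(S_k)-\beta)$ converge jointly to the points of $\Pi_{(k)}$ nearest to $N_k$, $k=0,\dots,K$.

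By stationarity, the displacement from $N_0$ to the nearest point of $\Pi_{(0)}$ is independent of $N_0$. It is isotropic, and its length exceeds $r$ with probability $\exp(-\pi f(\beta)r^2)$. Its law is therefore $\mathrm N(0,I/(2\pi f(\beta)))$. This proves the first claim.

For the second claim, multiply all points by $\sqrt{f(\beta)}$. The intensities become $w_a$, and $\mathbb E\|N_k\|^2$ becomes $f(\beta)\operatorname{tr}\Omega/\lambda_k$. Let $x_0$ be the point of $\Pi_{(0)}$ nearest to the origin. With probability $\omega/2$, it belongs to $\Pi_{\{1,\dots,K\}}$ and satisfies $\beta'x_0<0$.

Let $\Gamma>0$ be the gap between the two smallest norms in $\Pi_{(0)}$. Its law does not depend on $f$ or $\Omega$. If $f(\beta)\operatorname{tr}\Omega$ is small enough, then $\max_k\|N_k\|<\Gamma/2$ with probability at least $1-\delta$. On the intersection of these two events, all $K+1$ limit points equal $x_0$.

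On that intersection, the limit of $\sqrt n$ times the difference between the left- and right-hand sides of (2.3) is $2\beta'x_0/T<0$, for every $q$. The portmanteau theorem completes the proof. ∎
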